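# A SHORT PROOF OF STRONG CONSISTENCY FOR PARZEN KERNEL REGRESSION UNDER A MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

## Summary

This note reconsiders Noda's theorem on the almost sure convergence of kernel regression estimators at a continuity point.

1. The theorem as printed is vacuously true, because no bandwidth satisfies its hypotheses. For the bandwidths $n^{-\lambda}$ it was meant to cover, it is false.
2. With one added moment condition, it has a short proof, valid for all Parzen kernels and all $h(n)\to0$ such that $nh(n)$ grows at least like a power of $n$.
3. For an integrable response, the added condition is necessary if all these kernels and bandwidths are to be allowed.
4. Convergence in mean square follows for nonnegative kernels under second moment assumptions.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with density $f$ on $\mathcal R^2$. Write $g$ for the density of $X$ and $\eta(u)=\mathrm E(Y\mid X=u)$ for the regression function, which is assumed to exist. The estimator studied by Nadaraya [2] and Noda [3] is

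$$
\tilde\eta_n(x)=\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h(n)}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h(n)}\Big),
$$

with value $0$ if the denominator vanishes. Throughout, $h(n)>0$, and a *Parzen kernel* is a Borel function $K$ such that

$$
\sup|K|<\infty,\qquad \lim_{|t|\to\infty}tK(t)=0,\qquad \int|K|<\infty,\qquad \int K=1 .
$$

The main result of [3], Theorem 2.1 there, asserts that

$$
\mathrm P\{\tilde\eta_n(x)\to\eta(x)\}=1 \tag{1.1}
$$

for every Parzen kernel, whenever $g(x)>0$ and the functions $g$, $\eta$ and $f(\cdot,y)$, $y\in\mathcal R$, are continuous at $x$. Its bandwidth hypotheses include

1′ $h(n)\to0$,

2″ $\sum_{n\ge m}1/(n^2h(n))\le\beta/H(m)$, where $H(m)\ge Dm^{1+\alpha}$ for large $m$, with $D>0$ and $0<\alpha<1$.

These contradict each other (Remark 2.1), which proves the printed statement but says nothing about the estimator. To get a statement with content, we keep only the first term of the series in 2″. This gives the weaker condition

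2\* $\inf_n n^{1-\alpha}h(n)>0$ for some $0<\alpha<1$.

It admits the bandwidths $n^{-\lambda}$, $0<\lambda<1$, which Remark 2.1 of [3] intends to include. For each of them, however, (1.1) can fail under Noda's remaining hypotheses (Remark 3.1). An additional assumption is therefore unavoidable. Put

$$
Z_p=|Y|\min\{|X-x|^{-1},\,|Y|^p\}.
$$

ASSUMPTION (B). $\mathrm EZ_p<\infty$ for every $p>0$.

This holds, for example, if $Y$ is integrable and has a conditional absolute moment of some order above $1$ that is bounded near $x$.

Section 2 proves (1.1) under 1′, 2\* and (B), without using the continuity of $f$. Section 3 shows that (B) is the weakest possible assumption for this class of kernels and bandwidths when $\mathrm E|Y|<\infty$, a property that the proof in [3] also uses. Section 4 treats the mean square error. Rates of convergence are not considered.

For bounded $Y$, the standard proof of pointwise strong consistency combines a bias lemma with an exponential inequality; see Devroye [4] and Greblicki, Krzyżak and Pawlak [5]. The closest work known to me for unbounded $Y$ is that of Stute [6] and of Kozek, Leslie and Schuster [9]. The latter study convergence at almost every $x$ under $\mathrm E|Y|<\infty$, whereas here $x$ is prescribed. The idea of truncating and leaving the large values to the ordinary strong law is familiar from weighted sums; compare Choi and Sung [7].

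What is added here is the pointwise inequality (2.3), which dominates the large values, for all $n$ at once, by the single variable $Z_p$. The unbounded case then takes only a few lines more than the bounded one. The proof of (1.1) needs no subsequences, maximal inequality or summation of truncated variances, and no monotonicity of $K$ or $h$. I have not found (B) or its necessity in the literature.

## 2. Almost sure convergence of $\tilde\eta_n(x)$

Fix $x$ and set $k=g\eta$,

$$
K_n(u)=\frac1{h(n)}K\Big(\frac{x-u}{h(n)}\Big),\qquad
\tilde g_n=\frac1n\sum_{i=1}^nK_n(X_i),\qquad
\tilde k_n=\frac1n\sum_{i=1}^nY_iK_n(X_i).
$$

Thus $\tilde\eta_n(x)=\tilde k_n/\tilde g_n$. The letters $C,c$ denote positive constants independent of $n$. Since $K(t)$ and $tK(t)$ are bounded, 2\* gives

$$
|K_n(u)|\le C\min\{|u-x|^{-1},\,n^{1-\alpha}\}. \tag{2.1}
$$

We use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_n$ are independent and identically distributed, $|\xi_1|\le A$ and $\mathrm E\xi_1^2\le v$, then for $\varepsilon>0$

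$$
\mathrm P\Big\{\Big|\frac1n\sum_i\xi_i-\mathrm E\xi_1\Big|>\varepsilon\Big\}\le2\exp\Big(-\frac{n\varepsilon^2}{2v+2A\varepsilon}\Big).
$$

The bias is handled by the classical argument of Bochner and Parzen ([1], Theorem 1A), included for completeness.

LEMMA 2.1. *Let $K$ be a Parzen kernel and let $h(n)\to0$. If $\varphi$ is continuous at $x$ and $\varphi(u)/(1+|u-x|)$ is integrable, then $\int|K_n(u)|\,|\varphi(u)-\varphi(x)|\,du\to0$.*

PROOF. Splitting at $|u-x|=\delta$ bounds the integral by

$$
\sup_{|u-x|\le\delta}|\varphi(u)-\varphi(x)|\int|K|
+\sup_{|t|>\delta/h(n)}|tK(t)|\int_{|u-x|>\delta}\frac{|\varphi(u)|}{|u-x|}\,du
+|\varphi(x)|\int_{|t|>\delta/h(n)}|K| .
$$

Let $n\to\infty$ and then $\delta\to0$. ∎

THEOREM 2.1. *Let $K$ be a Parzen kernel and let $h$ satisfy 1′ and 2\*. Assume that $g$ and $\eta$ are continuous at $x$, that $g(x)>0$, and that* (B) *holds. Then $\tilde\eta_n(x)\to\eta(x)$ almost surely.*

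PROOF. Put $p=3/\alpha$. Lemma 2.1 applies to $g$, and also to $k$ because $|Y|/(1+|X-x|)\le1+Z_p$. Hence

$$
\mathrm E\tilde g_n\to g(x),\qquad \mathrm E\tilde k_n\to k(x),\qquad \mathrm E|K_n(X)|\le C. \tag{2.2}
$$

Split $Y_iK_n(X_i)$ into

$$
U_{ni}=Y_iK_n(X_i)I_{\{|Y_i|^p\le n\}},\qquad V_{ni}=Y_iK_n(X_i)I_{\{|Y_i|^p>n\}} .
$$

Let $Z_{p,i}$ be $Z_p$ evaluated at $(X_i,Y_i)$. If $|Y_i|^p>n$, we may replace $n^{1-\alpha}$ in (2.1) by $|Y_i|^p$. Therefore

$$
|V_{ni}|\le C\,Z_{p,i}\,I_{\{|Y_i|^p>m\}}\qquad\text{for all } n\ge m, \tag{2.3}
$$

with $C$ as in (2.1). The right side does not depend on $n$, and its mean tends to $0$ as $m\to\infty$. Applying the strong law of large numbers for each fixed $m$, we get $n^{-1}\sum_{i\le n}V_{ni}\to0$ almost surely. By (2.3), also $\mathrm EV_{n1}\to0$.

By (2.1) and (2.2), $|U_{ni}|\le Cn^{1-2\alpha/3}$ and $\mathrm EU_{ni}^2\le Cn^{1-\alpha/3}$. So for each $\varepsilon>0$, Bernstein's inequality gives $c>0$ with

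$$
\mathrm P\Big\{\Big|\frac1n\sum_{i\le n}U_{ni}-\mathrm EU_{n1}\Big|>\varepsilon\Big\}\le2\exp(-cn^{\alpha/3}). \tag{2.4}
$$

This is summable. By the Borel–Cantelli lemma and the preceding paragraph, $\tilde k_n-\mathrm E\tilde k_n\to0$ almost surely, so $\tilde k_n\to k(x)$. Replacing every $Y_i$ by $1$ in (2.4) gives $\tilde g_n\to g(x)>0$ almost surely. The theorem follows on taking the quotient. ∎

*Remark 2.1 (the printed statement).* Under 1′ we have $h(n)\le1$ for large $n$. Then 2″ gives, for all large $m$,

$$
\frac1m\le\sum_{n\ge m}\frac1{n^2h(n)}\le\frac{\beta}{Dm^{1+\alpha}},
$$

which is impossible. Theorem 2.1 of [3] thus holds vacuously.

Changing the exponent in 2″ would not rescue the argument given there. It applies Kolmogorov's criterion to a sequence whose $i$th term has bandwidth $h(i)$, whereas every term of $\tilde k_n$ has bandwidth $h(n)$.

*Remark 2.2 (checking* (B)*).* Let $\mathrm E|Y|<\infty$. Then (B) holds if, for some $0<\delta\le1$, either of the following holds on $|u-x|\le\delta$:

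a) $\int|y|^{1+r}f(u,y)\,dy$ is bounded, for some $r>0$;

b) $f(u,y)\le G(y)$, where $\int_{|y|>1}|y|(1+\log|y|)G(y)\,dy<\infty$.

Indeed, $Z_p\le1+|Y|/\delta$ outside the event $\{|Y|>1,\ |X-x|\le\delta\}$. On this event $Z_p$ is nondecreasing in $p$, so we may take $p\ge r$. For a), use $Z_p\le|Y|^{1+r}|X-x|^{r/p-1}$. For b), use $\int_{-1}^1\min\{|t|^{-1},|y|^p\}\,dt=2+2p\log|y|$ for $|y|>1$.

*Remark 2.3.* Under the hypotheses of Theorem 2.1, the proof also gives almost sure convergence of $\hat\eta_n(x)=\tilde k_n/g(x)$, Noda's estimator for known $g$.

## 3. Necessity of Assumption (B)

This section shows that (B) sacrifices no case in which $Y$ is integrable and the intended theorem is true. We need Lévy's inequality ([8], Proposition 2.3): independent symmetric random vectors $D_1,\dots,D_N$ in a finite-dimensional normed space satisfy

$$
\mathrm P\{\max_i\|D_i\|>s\}\le2\,\mathrm P\{\|D_1+\dots+D_N\|>s\},\qquad s>0 . \tag{3.1}
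$$

THEOREM 3.1. *Let $h(n)=n^{-\lambda}$ with $0<\lambda<1$, and put $p=\lambda/(1-\lambda)$. Assume that $g$ is continuous and positive at $x$, that $\mathrm E|Y|<\infty$, and that $\mathrm EZ_p=\infty$. Then there is a nonnegative Parzen kernel for which $\limsup_n|\tilde\eta_n(x)|=\infty$ almost surely.*

PROOF. Take $x=0$. Since $Z_p\le|Y|$ when $|X|>1$, the variable $Z_pI_{\{0<|X|\le1\}}$ has infinite mean. Hence $\sum_i\mathrm P\{Z_p\ge ai,\ 0<|X|\le1\}=\infty$ for every $a>0$. Taking a sequence that is constant on sufficiently long blocks, we obtain $1=a_0\le a_1\le\cdots\to\infty$ such that the events

$$
A_i=\{Z_{p,i}\ge i\,a_i^{2/(1-\lambda)},\ 0<|X_i|\le1\}
$$

satisfy $\sum_i\mathrm P(A_i)=\infty$. As $1+p=1/(1-\lambda)$, on $A_i$ we have

$$
|Y_i|\ge a_i^2\,i^{1-\lambda}\max\{1,\,i^\lambda|X_i|\}. \tag{3.2}
$$

Define

$$
K(t)=\frac{\kappa}{2^ja_j}\quad\text{for }2^j-1\le|t|<2^j,\qquad j=0,1,\dots,
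$$

and $K(t)=0$ elsewhere, with $\kappa$ chosen so that $\int K=1$. This is a Parzen kernel. Put $w_{ni}=n^{-1}Y_iK_n(X_i)$ for $n\ge i$ and $w_{ni}=0$ for $n<i$, so that $\tilde k_n=\sum_iw_{ni}$.

Suppose that $A_i$ occurs. The numbers $t_n=n^\lambda|X_i|$ increase to infinity in steps smaller than $1$. Let $j\ge0$ be the least integer with $t_i<2^j$. Then $2^j\le2\max\{1,t_i\}\le2i$, so $j\le i$ and $a_j\le a_i$.

Let $n\ge i$ be the first index with $t_n\ge2^j-1$. Then $t_n<2^j$. If $j=0$ then $n=i$, and if $j\ge1$ then $t_n<2t_i$. In both cases $n\le2^{1/\lambda}i$. By (3.2),

$$
|w_{ni}|=\frac{\kappa|Y_i|}{n^{1-\lambda}2^ja_j}\ge\kappa\,2^{-1/\lambda}a_i. \tag{3.3}
$$

It remains to exclude cancellation. Let primes refer to an independent copy of the whole sample. Since $\sup_n|w'_{ni}|\le\kappa|Y'_i|\,i^{\lambda-1}$, the events $B_i=\{\sup_n|w'_{ni}|\le1\}$ have probability tending to $1$. The events $A_i\cap B_i$ are independent and their probabilities have infinite sum, so infinitely many of them occur almost surely. By (3.3), $\sup_{n,i}|w_{ni}-w'_{ni}|=\infty$ almost surely.

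Apply (3.1) to $D_i=(w_{ni}-w'_{ni})_{n\le N}$ with the maximum norm, and let $N\to\infty$. For every $s>0$,

$$
1\le2\,\mathrm P\{\sup_n|\tilde k_n-\tilde k'_n|>s\}\le4\,\mathrm P\{\sup_n|\tilde k_n|>s/2\}.
$$

So $(\tilde k_n)$ is unbounded with probability at least $1/4$. This is a tail event, because $w_{ni}\to0$ for each fixed $i$, and hence it has probability $1$. Finally, $\tilde g_n\to g(x)$ almost surely as in Section 2, where this step used no assumption on $Y$. ∎

As $\lambda$ runs through $(0,1)$, $p$ runs through $(0,\infty)$. Theorems 2.1 and 3.1 therefore give the following.

COROLLARY 3.1. *Let $\mathrm E|Y|<\infty$, let $g$ and $\eta$ be continuous at $x$, and let $g(x)>0$. The following are equivalent.*

1. *Assumption* (B) *holds.*
2. (1.1) *holds for all Parzen kernels and all $h$ satisfying 1′ and 2\*.*
3. (1.1) *holds for all nonnegative Parzen kernels and all $h(n)=n^{-\lambda}$, $0<\lambda<1$.*

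*Remark 3.1.* Let $x=0$, let $X$ be standard normal, and let $Y$ be independent of $X$ with density proportional to $(y\log y)^{-2}$ on $[e,\infty)$. Then $\mathrm EY<\infty$, $\eta$ is constant, and all of Noda's continuity hypotheses hold. For $y\ge e$,

$$
\mathrm E\min\{|X|^{-1},y^p\}\ge2g(1)\int_{y^{-p}}^1\frac{du}u=2g(1)\,p\log y .
$$

Since $\mathrm E(Y\log Y)=\infty$, we get $\mathrm EZ_p=\infty$ for every $p$. Thus for each $\lambda\in(0,1)$, (1.1) fails with $h(n)=n^{-\lambda}$ and some Parzen kernel. This also refutes the version announced in the introduction of [3], where the bandwidth conditions are only $h(n)\to0$ and $nh(n)\to\infty$.

## 4. Convergence of $\tilde\eta_n(x)$ in mean square

Noda's mean square theorem ([3], Theorem 3.1) falls under the same standing conditions 1′ and 2″. The estimates of Section 2 give a nonvacuous version. Its additional hypotheses are not claimed to be the weakest possible.

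THEOREM 4.1. *Let $K$ be a nonnegative Parzen kernel and let $h$ satisfy 1′ and 2\*. Let $g$ and $\eta$ be continuous at $x$, with $g(x)>0$. If $\mathrm EY^2<\infty$ and $\int y^2f(u,y)\,dy$ is bounded near $x$, then $\mathrm E[\tilde\eta_n(x)-\eta(x)]^2\to0$.*

PROOF. Put $R_i=Y_i-\eta(x)$ and $T_n=n^{-1}\sum_{i\le n}R_iK_n(X_i)$. By Lemma 2.1, $\mathrm ET_n\to0$. For small $\delta$, the integral $\int(y-\eta(x))^2f(u,y)\,dy$ is bounded on $|u-x|\le\delta$, while $K_n(u)\le C/\delta$ elsewhere. Hence $\mathrm E[R_1^2K_n(X_1)]\le C$, and (2.1) gives $\operatorname{Var}T_n\le Cn^{-\alpha}$. So $\mathrm ET_n^2\to0$.

Outside the event $F_n=\{\tilde g_n<g(x)/2\}$, the squared error is at most $4T_n^2/g(x)^2$. On $F_n$ it is at most $\eta(x)^2+\sum_{i\le n}R_i^2$, because $\tilde\eta_n(x)$ is either $0$ or a convex combination of the $Y_i$.

The event $F_{ni}=\{\tilde g_n-n^{-1}K_n(X_i)<g(x)/2\}$ contains $F_n$ and is independent of $R_i$. For large $n$ it implies $\tilde g_n<3g(x)/4$, by (2.1). Thus (2.4), with every $Y_i$ replaced by $1$, gives $\mathrm P(F_{ni})\le2\exp(-cn^{\alpha/3})$ for large $n$. The contribution of $F_n$ to the mean square error is therefore at most

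$$
2\,[\eta(x)^2+n\,\mathrm ER_1^2]\exp(-cn^{\alpha/3}),
$$

which tends to $0$. ∎

*Remark 4.1.* Nonnegativity of $K$ cannot simply be omitted. Let $X,Y$ be independent with standard normal density $\phi$, and take $K(t)=\frac12(3-t^2)\phi(t)$. Given $t_i=(x-X_i)/h(n)$, $i\le n$, the mean square error is $\sum K(t_i)^2/(\sum K(t_i))^2$ wherever the denominator is nonzero.

For $n\ge2$, take $t_2=2$, $t_i=\sqrt3$ for $i\ge3$, and $t_1\in(0,\sqrt3)$ with $K(t_1)=-K(2)$. At this point $\sum K(t_i)$ vanishes with nonzero gradient, while $\sum K(t_i)^2>0$. The ratio is not integrable near this point, so the mean square error is infinite for every $n\ge2$ and every bandwidth.
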